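\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\TV{\mathrm{TV}}
\def\Var{\mathrm{Var}}
\def\gen{\mathrm{gen}}
\def\sign{\mathrm{sign}}

\begin{document}

\title{A Minimax Theory of Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately $n$ observations of a pair $(X,Y)$ can be converted into $k$ independent draws from the conditional distribution of $Y$ at a given interior predictor value. The error is the total variation distance between the joint law of the draws, averaged over the training data, and that of $k$ real observations. We assume that the design density and the conditional density are bounded above and below on cubes, and that the latter has known H\"older smoothness $\beta$ in the $d$ predictors and $\alpha\ge0$ in the $q$ responses. We determine the minimax error up to logarithmic factors for all $k\le n$ and all $\alpha,\beta,d,q$. If $\beta\le2$ or $\alpha\ge q/2$, about $n^{2\beta/(2\beta+d)}$ draws can be produced with vanishing error, so the response dimension does not enter the exponent. Otherwise a smaller exponent applies, which equals $4/(4+d)$ at $\alpha=0$ however large $\beta$ is. We also find the exact exponent for methods that train a conditional generator and feed it independent noise. It is larger than density estimation rates suggest, but it is strictly smaller than the optimal exponent for every choice of the parameters.
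\end{abstract}

\section{Introduction}

Many statistical questions about a response $Y$ at a predictor value $x$ would be easy to answer if we could repeat the experiment at $x$. With a continuous predictor, a regression sample contains no such replicates. Conditional sampling methods try to manufacture them. In the generative conditional distribution sampler (GCDS) of \citet{zhou2023}, a conditional generator $\hat G$ is fitted to the data, and the values $\hat G(\eta_1,x),\hat G(\eta_2,x),\ldots$ at independent noise vectors serve as a sample from $P_{Y|X=x}$. One motivation for that work is that sampling may remain feasible for high-dimensional responses, where conditional density estimation is not. Its authors study consistency and leave the rate of convergence open. It is natural to ask whether sampling really is an easier problem than estimation, how many valid draws a data set can supply, and whether a generator is the right way to extract them.

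In this paper, we answer these questions over H\"older classes of conditional densities that are bounded above and below. We call $k$ synthetic responses valid if an observer who knows the true distribution, but has not seen the training data, cannot tell them from $k$ real observations at $x$. Any test, confidence set or prediction set designed for an independent sample then keeps its guarantee when it is applied to the synthetic responses. The minimax error is the deficiency, in the sense of \citet{lecam1964}, of the regression experiment relative to the experiment of $k$ replicates at $x$.

Minimax theory for conditional distributions has concentrated on estimation. See \citet{efromovich2007}, \citet{bertin2016}, \citet{li2022} and \citet{bilodeau2023} for densities, and \citet{park2026} for generative learning under Wasserstein loss. With smoothness $\beta$ in $d$ predictors and $\alpha>0$ in $q$ responses, the classical rate for estimating the conditional density is
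\begin{equation}\label{classical}
n^{-1/(2+d/\beta+q/\alpha)},
\end{equation}
which deteriorates quickly with $q$. For unconditional distributions, sampling is known to be easier than learning. The closest earlier work is the theory of sample amplification \citep{axelrod2020,axelrod2024}, whose loss we adopt. The law of a single output averaged over the training data is also used in work on privacy and novelty \citep{raskhodnikova2021,copying2026}. In those problems the data already come from the target law, whereas here no observation does.

For conditional distributions, borrowing the response of a nearby observation is the basis of hot deck imputation \citep{andridge2010} and of the nearest neighbor bootstrap, whose total variation error was bounded by \citet{sen2017}. \citet{hall1999} showed how to remove the first order bias while keeping the weights nonnegative. Nonnegative linear methods cannot exploit more than two derivatives \citep{korovkin1960}. However, these results do not say what an arbitrary nonlinear, randomized sampler can achieve.

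We obtain three results. First, we determine the minimax error up to logarithmic factors for every number of draws $k\le n$ (Theorem \ref{main}). For $\beta\le2$ the rate is free of $q$ and $\alpha$. For $\beta>2$ a new rate appears, governed by how often training responses nearly coincide. Second, we deduce the exponent of the largest number of valid draws, which for $\beta>2$ has a transition at $\alpha=q/2$ (Corollary \ref{capacity}). Third, we find the corresponding exponent for generators fed with independent noise (Theorem \ref{generator}). It has a transition at $\alpha=q/4$ and is always strictly smaller. For instance, take $\alpha=\beta=2$, $d=4$ and $q=784$. The rate \eqref{classical} accounts for about $n^{1/198}$ valid draws. The best generator supplies about $n^{1/3}$, and the best sampler about $n^{1/2}$.

Section \ref{formulation} formulates the problem. Section \ref{matching} explains the construction of the optimal sampler, Section \ref{theory} states the main results, and Section \ref{implementation} gives the algorithm. Section \ref{conclusion} concludes. All proofs are in the supplementary material.

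\section{Conditional samplers and conditional generators}\label{formulation}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d.\ with law $P$ on $[-1,1]^d\times[0,1]^q$ and conditional density $p(y|x)$. The predictor value of interest is $x=0$, and we write $p_0=p(\cdot|0)$. For $s>0$, the H\"older norm $\|f\|_{(s)}$ is the maximum of the sup norms of the derivatives of $f$ of order at most $\lceil s\rceil-1$ and of the H\"older seminorms, with exponent $s-\lceil s\rceil+1$, of those of top order. Fix $\beta>0$, $\alpha\ge0$ and $B>1$. Let $\cP$ be the class of laws satisfying the following conditions.

\begin{itemize}
\item[(A1)] The density of $X$ relative to the uniform distribution, and the conditional density $p(y|x)$, take values in $[1/B,B]$.
\item[(A2)] $\|p(y|\cdot)\|_{(\beta)}\le B$ for all $y$. If $\alpha>0$, then also $\|p(\cdot|x)\|_{(\alpha)}\le B$ for all $x$.
\end{itemize}
The design density is unknown and need not be smooth. When $\alpha=0$, no regularity in $y$ is assumed.

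A \emph{sampler} is a randomized map from the data to $(\hat Y_1,\ldots,\hat Y_k)$. Let $Q_P$ be the law of its output, where both the data and the auxiliary randomness are integrated out. The minimax error is
\begin{equation}\label{risk}
R(n,k)=\inf_{\text{samplers}}\ \sup_{P\in\cP}\ \TV\big(Q_P,\ p_0^{\otimes k}\big).
\end{equation}
If a sampler has error $\epsilon$, then replacing $k$ real replicates by its output changes the level and power of any test, and the coverage of any confidence or prediction set, by at most $\epsilon$.

A sampler is of \emph{generator type} if $\hat Y_j=\hat G(\eta_j,0)$, where $\hat G$ is obtained from the data by any randomized procedure and the $\eta_j$ are i.i.d.\ Gaussian vectors independent of the data and of $\hat G$. By the noise-outsourcing lemma \citep[see][Lemma 2.1]{zhou2023}, this is the same as drawing i.i.d.\ from an arbitrary data-dependent distribution $\hat P$. GCDS is of this type, as is any flow or diffusion model run with fresh noise for each draw. Let $R_{\gen}(n,k)$ be \eqref{risk} with the infimum restricted to such samplers. Both $R$ and $R_{\gen}$ are nondecreasing in $k$, since outputs can be discarded.

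Throughout, $L=\log n$ and
\[
\kappa=\beta q/\alpha,\qquad\text{with }\kappa=\infty\text{ if }\alpha=0 .
\]
The constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend on $(d,q,\alpha,\beta,B)$ and on any exponents declared fixed. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every fixed $A$, uniformly over $\cP$.

\section{Sampling by moment matching}\label{matching}

\subsection{Streams of borrowed responses}

Let $\ell=\lceil\beta\rceil-1$ and $t\in(0,1]$. Divide $[-t,t]^d$ into a large, fixed number of congruent cubes. The $i$th \emph{block} consists of the $i$th observation to fall in each of these cubes. Within a block, choose positive weights under which the predictors have the same moments of degree at most $\ell$ as the uniform distribution on $[-t,t]^d$. Select one observation according to these weights and keep its response. We call the resulting sequence of responses the \emph{stream at scale $t$}.

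\begin{lemma}\label{stream}
Suppose that (A1) and (A2) hold. The weights exist. The stream built from an infinite sample is i.i.d., with a density $p_t$ that is a mixture of the densities $p(\cdot|x)$. With probability at least $1-C\exp(-cn't^d)$, the first $n'$ observations yield at least $cn't^d$ of its terms. Moreover,
\begin{equation}\label{taylor}
p_t(y)=\varphi_y(t^2)+O(t^\beta),
\end{equation}
where $\varphi_y$ is a polynomial of degree at most $\ell/2$ whose coefficients are bounded and free of $t$, and $\varphi_y(0)=p_0(y)$.
\end{lemma}

Thus about $k$ independent draws are available at scale $r=(k/n)^{1/d}$, and their density differs from $p_0$ by $O(r^{\min(\beta,2)})$. This uses no structure of the response space.

\subsection{Bias correction via coincidences}

When $\beta>2$, we would like to remove the bias $D=p_r-p_0$. It can be expressed through streams at a larger scale $s$. Put $t_l(s)=sl/(\ell+1)$ for $l=1,\ldots,\ell+1$. Let $\Lambda_l$ be the Lagrange basis polynomials for the nodes $l^2/(\ell+1)^2$, and set
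\[
a_l(s)=\Lambda_l(r^2/s^2),\qquad b_l(s)=\Lambda_l(r^2/s^2)-\Lambda_l(0).
\]

\begin{lemma}\label{richardson}
Suppose that (A1) and (A2) hold, $\beta>2$ and $0<r\le s\le1$. Then $a_l(s)=O(1)$, $b_l(s)=O(r^2/s^2)$ and, uniformly in $y$,
\[
p_r=\sum_l a_l(s)\,p_{t_l(s)}+O(s^\beta),\qquad
D=\sum_l b_l(s)\,p_{t_l(s)}+O(r^2s^{\beta-2}).
\]
\end{lemma}

The coefficients have both signs, so the correction cannot be made by mixing streams. We use rejection instead. A candidate $y$ from $p_r$ is kept with probability $(1-W)/2$, where $W\in[-1,1]$ is a random variable with mean close to $D(y)/p_r(y)$. The retained candidates then have density close to $p_r-D=p_0$. The variance of $W$ plays no role. Only its range and its bias matter, as in the theory of Bernoulli factories \citep{keane1994,latuszynski2011}.

The range constraint determines the rate. A correction at predictor scale $h$ must resolve $y$ to cells of volume $h^\kappa$. It uses about $nh^d$ responses with total weight $r^2/h^2$. A single response landing in the cell of the candidate therefore moves $W$ by about $(r^2/h^2)/(nh^{d+\kappa})$. This is at most one when $h^{d+2+\kappa}\ge r^2/n$. At that resolution most cells may be empty, so the density cannot be estimated there, although the bias of the sampler can still be corrected.

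\section{Minimax error of conditional sampling}\label{theory}

For $1\le k\le n$, define
\begin{equation}\label{rate}
r=\Big(\frac kn\Big)^{1/d},\qquad
h=\begin{cases} r,&\beta\le2,\\[2pt]
\max\big\{r,\ (r^2/n)^{1/(d+2+\kappa)}\big\},&\beta>2,\end{cases}
\qquad \rho(n,k)=r^2h^{\beta-2}.
\end{equation}
In particular $h=1$ when $\beta>2$ and $\alpha=0$.

\begin{theorem}\label{main}
Let $\cP$ be defined by (A1) and (A2). For all $n\ge3$ and $1\le k\le n$,
\[
c\,\min\big\{1,\ \sqrt k\,\rho(n,k)\big\}\ \le\ R(n,k)\ \le\ C(\log n)^C\sqrt k\,\rho(n,k).
\]
\end{theorem}

For a single draw the rate is $n^{-\beta/d}$ if $\beta\le2$, and
\[
n^{-\frac1d\left\{2+(\beta-2)\frac{d+2}{d+2+\beta q/\alpha}\right\}}\qquad\text{if }\beta>2.
\]
The first two derivatives in $x$ count in full, whatever the response dimension. The remaining ones are discounted by a factor that depends on the complexity of the response.

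To describe the number of valid draws, put $\theta=(\beta-2)/(d+2+\kappa)$ for $\beta>2$, and
\[
\gamma^*=\begin{cases}
\dfrac{2\beta}{2\beta+d},&\beta\le2\ \text{ or }\ \alpha\ge q/2,\\[10pt]
\dfrac{4(1+\theta)+2d\theta}{d+4(1+\theta)},&\beta>2\ \text{ and }\ \alpha<q/2.
\end{cases}
\]

\begin{corollary}\label{capacity}
Let $\cP$ be defined by (A1) and (A2), and let $k=\lfloor n^\gamma\rfloor$ with $\gamma>0$ fixed. Then $R(n,k)\to0$ if $\gamma<\gamma^*$, and $\liminf R(n,k)>0$ if $\gamma>\gamma^*$.
\end{corollary}

The quantity $n^{2\beta/(2\beta+d)}$ is the usual effective sample size for estimating one conditional mean at a point. When $\beta\le2$ or $\alpha\ge q/2$, the data are worth essentially this many replicates for all purposes at once. When $\beta>2$ and $\alpha<q/2$, each conditional probability can still be estimated with that precision, but no valid sample of that size can be produced. In all cases $\gamma^*\ge2\beta'/(2\beta'+d)$ with $\beta'=\min(\beta,2)$. In this sense conditional sampling escapes the curse of dimensionality in the response.

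For generators, define
\[
\gamma_{\gen}=\begin{cases}
\Big(1+\dfrac d{2\beta}+\dfrac q{4\alpha}\Big)^{-1},&\alpha\ge q/4,\\[10pt]
\dfrac{2\beta}{4\beta+d},&\alpha<q/4\ \text{ and }\ \beta\le2,\\[10pt]
\dfrac{4(1+\theta)+2d\theta}{d+8(1+\theta)},&\alpha<q/4\ \text{ and }\ \beta>2.
\end{cases}
\]

\begin{theorem}\label{generator}
Let $\cP$ be defined by (A1) and (A2), and let $k=\lfloor n^\gamma\rfloor$ with $\gamma>0$ fixed. Then $R_{\gen}(n,k)\to0$ if $\gamma<\gamma_{\gen}$, and $\liminf R_{\gen}(n,k)>0$ if $\gamma>\gamma_{\gen}$. For all values of the parameters, $\gamma_{\gen}<\gamma^*$.
\end{theorem}

The lower bound applies to every architecture, objective function and training algorithm, and in particular to GCDS. The upper bound is attained by a smoothed bootstrap or an ordinary bootstrap of the output of our sampler. We do not claim that a particular neural network method attains it. A density estimate with Hellinger error \eqref{classical} would certify only the exponent $\{1+d/(2\beta)+q/(2\alpha)\}^{-1}$, which tends to zero as $q/\alpha\to\infty$. By contrast, $\gamma_{\gen}$ stays bounded away from zero.

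We now outline the lower bounds. We divide the response space into $K$ cells and perturb the density in cell $b$ by $\zeta_bg(x)$, with independent signs $\zeta_b$. The function $g$ is a localized parabola, slightly negative in a small ball around the origin and nonnegative outside it. Real observations at $x=0$ therefore favor the cells with $\zeta_b=-1$. A sampler has little means of finding these cells. A training response from outside the small ball is evidence that its own cell has $\zeta_b=+1$. An empty cell says very little when $K$ is large, and the small ball holds too few observations. A stochastic ordering of the posterior makes this argument valid for all samplers, whatever the dependence among their outputs. A generator faces a second constraint. If it concentrates on the few informative observations, its independent draws collide too often.

\section{Implementation}\label{implementation}

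Set
\[
\bar n=n/L^8,\qquad \bar k=\lceil kL^2\rceil,\qquad \bar r=(\bar k/\bar n)^{1/d}.
\]
If $\beta\le2$ or $\alpha=0$, the sampler returns the first $k$ terms of the stream at scale $\bar r$. For the rest of this section let $\beta>2$ and $\alpha>0$, and set
\[
\bar h=L\max\big\{\bar r,\ (\bar r^2/\bar n)^{1/(d+2+\kappa)}\big\},\qquad
H_0=\max\big\{\bar h,\ \bar n^{-1/(d+\kappa)}\big\}.
\]
The coefficients $a_l,b_l$ and the bias $D$ now refer to $r=\bar r$.

\paragraph{Probes.} For $s\in(0,1]$, consider the coarsest partition of $[0,1]^q$ into congruent dyadic cubes of volume $v(s)\le\min\{s^\kappa,1/\bar k\}$. Let $\Pi_s$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil\alpha\rceil$ on this partition, with kernel $\Pi_s(y,y')$. The cubes for $s=1$ are called \emph{top cells}.

Taking a Poisson number of terms from the stream at scale $t$ gives a Poisson process $\mathcal N$ with intensity $\lambda p_t$, where we choose $\lambda=L^2\bar nt^d$. For $\bar r\le t\le1$ and $\bar h\le s\le1$, the \emph{probe} $Z(t,s)$ at a point $y$ is
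\[
\frac1\lambda\sum_{y'\in\mathcal N}\Pi_s(y,y'),\quad\text{clipped to }[-C_1M(t,s),\,C_1M(t,s)],
\qquad M(t,s)=1+\frac1{\bar nt^ds^\kappa}.
\]
Here $C_1$ is a constant exceeding $1+\|\Pi_sp_t\|_\infty$ for all $s$, $t$ and $P\in\cP$.

\paragraph{The acceptance variable.} In the formulas below, every occurrence of a random variable stands for a fresh independent copy, built from new probes at the same point $y$. For $\bar h\le H\le H_0$, let
\[
V(H)=\sum_la_l(H)\,Z(t_l(H),H).
\]
The one exception to the convention is the next formula, in which the partial products share their factors. Take independent copies $V_1,V_2,\ldots$ of $V(H_0)$, clip them to $[1/(2B),2B]$, and put
\[
U=\frac1{2B}\sum_{i=0}^{\lceil L^2\rceil}\ \prod_{j=1}^i\Big(1-\frac{V_j}{2B}\Big).
\]
This is a pilot estimate of $1/p_{\bar r}(y)$. With $H'=\min\{H_0,H/H_0\}$, refine it by
\[
E(H)=U\,V(H)-1,\qquad I(H)=U\,\{1-E(H)+E(H')E(H')\}.
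\]
Finally, let $h_j=2^j\bar h$, and let $J$ be the largest index with $h_J\le1$. Put $\Delta_j=\sum_lb_l(\bar h)Z(t_l(\bar h),h_j)$ for $0\le j\le J$, put $\Delta_{J+1}=0$, and define
\begin{equation}\label{W}
W=\sum_{j=0}^J(\Delta_j-\Delta_{j+1})\ I\big(\min\{H_0,2^{-j}\}\big).
\end{equation}
Fine details of the bias are paired with coarse estimates of the reciprocal, and conversely. This is what keeps $W$ bounded. The pairing is in the spirit of the hyperbolic truncation of \citet{robins2008}.

One copy of $W$ uses a nonrandom list of $O(L^3)$ probes. A \emph{kit} is a family of independent Poisson processes, one for each probe on the list.

\bigskip\noindent
\textbf{Algorithm}: Sampling with coincidence correction

\noindent\textbf{Input:} The pairs $(X_i,Y_i)$, $i=1,\ldots,n$, the number $k$, and the parameters $\alpha,\beta,B$.

\noindent\textbf{Output:} Responses $\hat Y_1,\ldots,\hat Y_k$.
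\begin{itemize}
\item Split the data into $O(L^5)$ equal parts. Use one part to draw $\bar k$ candidates from the stream at scale $\bar r$. Use the others, one for each Poisson process, to build $\lceil L^2\rceil$ kits.
\item If a candidate $y$ is the $i$th to fall in its top cell, compute $W$ at $y$ from the $i$th kit. Accept the candidate with probability $(1-W)/2$.
\item Return the first $k$ accepted candidates. If any step cannot be completed, return arbitrary values.
\end{itemize}

Candidates in different top cells may share a kit, because they read disjoint parts of it. The data are thus reused many times without creating dependence between the draws.

\begin{proposition}\label{upper}
Suppose that (A1) and (A2) hold. Fix $u<1$, let $k\le n^u$ and let $n$ be large. There is a density $\tilde p$, depending on $P$, with
\[
\|\tilde p-p_0\|_\infty\le CL^C\rho(n,k)
\]
such that $\TV(Q_P,\tilde p^{\otimes k})$ is negligible for the sampler of this section.
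\end{proposition}

\section{Conclusion}\label{conclusion}

Over H\"older classes with densities bounded above and below, we have determined, up to logarithmic factors, how well a regression sample can imitate replicates at an interior predictor value. The results support the view behind GCDS that sampling is easier than density estimation for high-dimensional responses. They also show that a generator fed with independent noise yields polynomially fewer valid draws than the data allow.

Some problems remain open. The logarithmic factor in Theorem \ref{main} has not been optimized, and our sampler needs to know $\alpha$, $\beta$ and $B$. We have treated draws at one predictor value, whereas randomization tests call for draws at many values jointly. Finally, our sampler returns training responses, and its guarantee is an average over the training data. It would be useful to know how the exponents change when the outputs must be private or novel.

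\appendix
\bigskip\bigskip
\noindent\textbf{\Large Supplementary material}

\section{Proofs and additional technical details}

\subsection{Proofs of Lemmas \ref{stream} and \ref{richardson}}

\begin{proof}[Proof of Lemma \ref{stream}]
Rescale $[-t,t]^d$ to $[-1,1]^d$, and let there be $M_0^d$ cubes, containing the points $u_j$ of a block. Let $e(u)$ be the vector of an orthonormal basis, under the uniform distribution, of the polynomials of degree at most $\ell$, with first entry $1$. Its mean is $\mu=(1,0,\ldots,0)^\top$. The matrix $\Gamma=M_0^{-d}\sum_je(u_j)e(u_j)^\top$ differs from the identity by $O(1/M_0)$, wherever the points lie in their cubes. For a large constant $M_0$, the weights
\[
\omega_j=M_0^{-d}e(u_j)^\top\Gamma^{-1}\mu=M_0^{-d}\{1+O(1/M_0)\}
\]
are positive and satisfy $\sum_j\omega_je(u_j)=\mu$, as required.

In an infinite sample, the observations falling in the different cubes form independent i.i.d.\ sequences. Hence the blocks are i.i.d., and the selected response has density $p_t(y)=\Ebb\sum_j\omega_jp(y|tu_j)$. Each cube has probability at least $ct^d$, so the Chernoff bound gives the claim on the number of terms. Now replace $p(y|\cdot)$ by its Taylor polynomial of degree $\ell$ at the origin, with error $O(t^\beta)$. The weighted sum becomes the average of that polynomial over $[-t,t]^d$. Monomials of odd degree average to zero, which gives \eqref{taylor}.
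\end{proof}

\begin{proof}[Proof of Lemma \ref{richardson}]
The bounds on the coefficients hold because the $\Lambda_l$ are fixed polynomials. Lagrange interpolation gives $\varphi_y(t^2)=\sum_l\Lambda_l(t^2/s^2)\varphi_y(t_l(s)^2)$ for every $t$. Apply this at $t=r$ and $t=0$, substitute \eqref{taylor}, and use $r^\beta\le r^2s^{\beta-2}$.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

If $\beta\le2$ or $\alpha=0$, then $\rho(n,k)=r^{\min(\beta,2)}$, and the claim follows from Lemma \ref{stream} with $\tilde p=p_{\bar r}$. Assume that $\beta>2$ and $\alpha>0$. Since $k\le n^u$, the scales $\bar r\le\bar h\le H_0$ tend to zero. All predictor scales of the probes are at least $\bar h/(\ell+1)\ge\bar r$. Write $\bar\rho=\bar r^2\bar h^{\beta-2}\le CL^C\rho(n,k)$ and $w=\bar r^2/\bar h^2$. The definitions give
\begin{equation}\label{scales}
w\le L^{-2},\qquad \frac{w}{\bar n\bar h^{d+\kappa}}\le L^{-2},\qquad \bar n\bar h^d\ge1,\qquad H_0^3\le\bar h.
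\end{equation}
For the last inequality, note that $\bar r\ge\bar n^{-1/d}$, so that $\bar h\ge\bar n^{-(1+2/d)/(d+2+\kappa)}\ge\bar n^{-3/(d+\kappa)}$.

We first analyze an ideal version of the algorithm, with infinite streams and infinitely many kits. All bounds are uniform in $y$.

\medskip\noindent\textit{Step 1: probes.}
The kernel $\Pi_s(y,\cdot)$ is supported on the cube containing $y$ and is bounded by $C/v(s)$. Thus $\Pi_s$ is bounded in sup norm. The cubes have side at most $s^{\beta/\alpha}$, and $\|p_t\|_{(\alpha)}\le B$, so $\|\Pi_sp_t-p_t\|_\infty\le Cs^\beta$.

Before clipping, $Z(t,s)$ is a compound Poisson variable with mean $\Pi_sp_t(y)$. Its jumps and its variance are at most $C/\{\lambda v(s)\}\le CM(t,s)/L^2$, where we used $\bar nt^d\ge\bar k$. By Bernstein's inequality, for each fixed $\epsilon>0$ it deviates from its mean by more than $\epsilon M(t,s)$ with probability at most $2\exp(-c_\epsilon L^2)$. Its second moment is at most $n^C$. By the Cauchy--Schwarz inequality, clipping changes its mean by a negligible amount. Negligible terms are absorbed in the error terms below.

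\medskip\noindent\textit{Step 2: the reciprocal.}
Write $M(H)=M(H,H)$. We claim that, for $\bar h\le H\le H_0$,
\begin{equation}\label{recip}
\Ebb I(H)=1/p_{\bar r}(y)+O(H^\beta),\qquad |I(H)|\le CM(H).
\end{equation}
By Step 1 and Lemma \ref{richardson}, $\Ebb V(H)=p_{\bar r}(y)+O(H^\beta)$ and $|V(H)|\le CM(H)$. Since $M(H_0)\le2$, the deviation bound shows that $V(H_0)\in[1/(2B),2B]$ except with negligible probability. Hence $\Ebb V_j=p_{\bar r}(y)+O(H_0^\beta)$ as well. Each factor $1-V_j/(2B)$ lies in $[0,1-1/(4B^2)]$. Summing geometric series gives $0\le U\le2B$ and $\Ebb U=1/p_{\bar r}(y)+O(H_0^\beta)$.

Let $e=p_{\bar r}(y)\,\Ebb U-1=O(H_0^\beta)$. Then $\Ebb E(H)=e+O(H^\beta)$. Since $H\le H'\le H_0$ and $H_0H'\le H$, we also have $\{\Ebb E(H')\}^2=e^2+O(H^\beta)$. By independence,
\[
\Ebb I(H)=(1-e+e^2)\,\Ebb U+O(H^\beta)=\frac{\Ebb U}{1+e}+O(H_0^{3\beta}+H^\beta).
\]
This proves the first part of \eqref{recip}, because $H_0^3\le H$.

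For the second part it suffices to show that $M(H')^2\le CM(H)$. This is clear if $H'=H_0$. Otherwise $\bar h\le H<H_0^2$, so $H_0^{d+\kappa}=1/\bar n$. Using $H_0^3\le H$ again,
\[
M(H')^2\le2+2(H_0^4/H^2)^{d+\kappa}\le2+2(H_0/H)^{d+\kappa}=2M(H).
\]

\medskip\noindent\textit{Step 3: the range of $W$.}
For $j\le J$ we have $2^{-j}=\bar h/h_j\ge\bar h$, so \eqref{recip} applies to each term of \eqref{W}. Also $M(\min\{H_0,2^{-j}\})\le2M(2^{-j})$. Hence the $j$th term is at most
\[
Cw\Big(1+\frac1{\bar n\bar h^dh_j^\kappa}\Big)\Big(1+\frac{h_j^{d+\kappa}}{\bar n\bar h^{d+\kappa}}\Big)
\le Cw\Big(1+\frac2{\bar n\bar h^{d+\kappa}}+\frac1{\bar n\bar h^{d+\kappa}}\cdot\frac{h_j^d}{\bar n\bar h^d}\Big)
\le\frac C{L^2}
\]
in absolute value, by \eqref{scales}. There are $O(L)$ terms, so $|W|\le1$ for large $n$.

\medskip\noindent\textit{Step 4: the mean of $W$.}
Apply the identity minus $\Pi_s$ to the expansion of $D$ at scale $s$ in Lemma \ref{richardson}. This gives
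\[
\|D-\Pi_sD\|_\infty\le C(\bar r^2/s^2)s^\beta+C\bar r^2s^{\beta-2}\le C\bar r^2s^{\beta-2},\qquad \bar r\le s\le1.
\]
The same lemma gives $\|D\|_\infty\le C\bar r^2$ and $\Ebb\Delta_j=\Pi_{h_j}D(y)+O(\bar\rho)$ for $j\le J$. Since $h_J>1/2$, it follows that
\[
|\Ebb(\Delta_j-\Delta_{j+1})|\le C\bar r^2h_j^{\beta-2}\quad(0\le j\le J),\qquad
\sum_{j=0}^J\Ebb(\Delta_j-\Delta_{j+1})=D(y)+O(\bar\rho).
\]
By independence and \eqref{recip},
\begin{equation}\label{meanW}
\Ebb W=\frac{D(y)}{p_{\bar r}(y)}+O(\bar\rho)+O\Big(\sum_j\bar r^2(2^j\bar h)^{\beta-2}2^{-j\beta}\Big)
=\frac{D(y)}{p_{\bar r}(y)}+O(\bar\rho).
\end{equation}

\medskip\noindent\textit{Step 5: the joint law.}
Condition on the candidates. Two candidates use either different kits or the restrictions of one kit to disjoint top cells. A Poisson process has independent restrictions to disjoint sets. Hence the acceptance variables are conditionally independent, and the law of each depends only on the position of its own candidate. The pairs (candidate, decision) are therefore i.i.d. By \eqref{meanW}, the subdensity of an accepted candidate is $p_{\bar r}(1-\Ebb W)/2=p_0/2+O(\bar\rho)$. So the acceptance probability is $1/2+o(1)$. Given all the decisions, the accepted candidates are i.i.d.\ with a density $\tilde p=p_0+O(\bar\rho)$. As $\bar k\ge kL^2$, the probability that fewer than $k$ are accepted is negligible.

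Finally, couple the ideal and actual algorithms by extending each part of the data to an infinite sample. They agree unless a stream runs out or a top cell receives more than $\lceil L^2\rceil$ candidates. By Lemma \ref{stream}, a part yields at least $cL^3\bar nt^d$ terms at scale $t\ge\bar r$, except with negligible probability. The demand on it is either $\bar k=\bar n\bar r^d$ or a Poisson variable with mean $L^2\bar nt^d$. There are $O(\bar k)$ top cells, and the number of candidates in each is binomial with mean at most $B$. Chernoff bounds and a union bound show that the probability of disagreement is negligible. \qed

\subsection{A prior for the lower bounds}\label{prior}

In all lower bounds $X$ is uniform. Fix a smooth nonzero function $\psi$ with values in $[0,1]$ and support inside $(0,1)^q$, and let $\bar\psi=\int\psi$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. For $K$ the $q$th power of an integer, divide $[0,1]^q$ into $K$ congruent cubic cells, and let $\psi_b$ be $\psi$ rescaled to cell $b$. For $\zeta\in\{-1,1\}^K$ and a function $g$, set
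\begin{equation}\label{family}
F=\sum_b\zeta_b\psi_b,\qquad \bar F=\int F,\qquad p_\zeta(y|x)=1+g(x)\{F(y)-\bar F\}.
\end{equation}
We give $\zeta$ the uniform prior. For $0<\tau\le h\le1$ and $\epsilon>0$, let
\begin{equation}\label{parabola}
g(x)=\epsilon\,\frac{|x|^2-\tau^2}{\tau^2}\,\chi(x/h),\qquad a=\epsilon h^2/\tau^2 .
\end{equation}
Then $g\ge g(0)=-\epsilon$, $g\ge0$ on $\{|x|\ge\tau\}$, $|g|\le a$ and $\|g\|_{(\beta)}\le Cah^{-\beta}$. For a small constant $c_0$, all these laws belong to $\cP$ and satisfy $1/2\le p_\zeta\le2$, provided that
\begin{equation}\label{member}
a\le c_0\min\{h^\beta,\ K^{-\alpha/q}\}.
\end{equation}
Define the test function
\[
T(\zeta,y_1,\ldots,y_k)=-\sign\sum_{j=1}^kF(y_j)=-\sign\sum_bm_b\zeta_b,\qquad m_b=\sum_j\psi_b(y_j)\ge0,
\]
with $\sign\,0=0$. Its means under real and synthetic responses, averaged over $\zeta$, differ by at most twice the worst-case error of the sampler.

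\begin{lemma}\label{real}
Suppose that \eqref{member} holds, $K\ge16k$ and $\epsilon\sqrt k\le\bar\psi/10$. For $k$ real observations from $p_\zeta(\cdot|0)$, we have $\Ebb T\ge\bar\psi\,\epsilon\sqrt k/3$.
\end{lemma}

\begin{proof}
Let $\Ebb_0$ refer to uniform $y_j$ independent of $\zeta$, and let $S=\sum_jF(y_j)$. The likelihood ratio is
\[
\prod_j\big[1-\epsilon\{F(y_j)-\bar F\}\big]=1-\epsilon(S-k\bar F)+\mathcal R.
\]
The terms of the expanded product are orthogonal, so $\Ebb_0\mathcal R^2\le e^{k\epsilon^2}-1-k\epsilon^2\le(k\epsilon^2)^2$. By symmetry $\Ebb_0T=0$. Hence $\Ebb T\ge\epsilon(\Ebb_0|S|-k\Ebb_0|\bar F|)-k\epsilon^2$.

At most $k$ of the $m_b$ are nonzero. Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\Ebb_0|S|\ge2^{-1/2}\,\Ebb_0\Big(\sum_bm_b^2\Big)^{1/2}\ge(2k)^{-1/2}\,\Ebb_0\sum_bm_b=\bar\psi\sqrt{k/2}.
\]
Also $k\Ebb_0|\bar F|\le k\bar\psi/\sqrt K\le\bar\psi\sqrt k/4$. The claim follows from $2^{-1/2}-1/4-1/10>1/3$.
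\end{proof}

Let $N$ be the number of observations with $|X_i|\le h$. Let $n_b$ be the number with $|X_i|<\tau$ and $Y_i$ in cell $b$. Then $\Ebb N\le nh^d$. Given $\zeta$, each $n_b$ is binomial with mean at most $2n\tau^d/K$, and these means sum to at most $n\tau^d$.

\begin{lemma}\label{synthetic}
Suppose that \eqref{member} holds. For any sampler, let $\mathcal B$ be the set of cells that contain an output. Then
\[
\Ebb(T\mid\text{data},\hat Y_1,\ldots,\hat Y_k)\le3\epsilon\Big(\sum_{b\in\mathcal B}n_b^2\Big)^{1/2}+3\sqrt k\,\frac{aN}K .
\]
\end{lemma}

\begin{proof}
Fix all signs but $\zeta_b$, and let $p_\pm$ be the densities for $\zeta_b=\pm1$. Then
\[
p_+(y|x)-p_-(y|x)=2g(x)\{\psi_b(y)-\bar\psi/K\}
\ge-2\epsilon\,\mathbf 1\{|x|<\tau,\ y\in\text{cell }b\}-\frac{2a}K\,\mathbf 1\{|x|\le h\}.
\]
We have $\log(p_+/p_-)\ge(p_+-p_-)/p_+$ and $p_+\ge1/2$. So the log odds of $\zeta_b$, given the data and the other signs, are at least $-4(\epsilon n_b+aN/K)$. Its conditional mean is therefore at least $-e_b$, where $e_b=\min\{1,\,2\epsilon n_b+2aN/K\}$.

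This bound does not depend on the other signs, so it also holds given the data and $\zeta_1,\ldots,\zeta_{b-1}$. By generating the signs one at a time, we can couple the posterior of $\zeta$ with independent signs $\zeta_b'$ of means $-e_b$ in such a way that $\zeta_b\ge\zeta'_b$ for all $b$. The outputs are independent of $\zeta$ given the data, so conditioning on them leaves the posterior unchanged.

Since $T$ is nonincreasing in each sign, its conditional mean is at most its mean under $\zeta'$. It depends only on the signs in $\mathcal B$, and it has mean zero under fair signs. The Kullback--Leibler divergence of $\zeta_b'$ from a fair sign is at most $e_b^2$. By Pinsker's inequality, the mean of $T$ under $\zeta'$ is at most $(2\sum_{b\in\mathcal B}e_b^2)^{1/2}$. The triangle inequality and $|\mathcal B|\le k$ finish the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{capacity}}

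\begin{proof}[Proof of Theorem \ref{main}]
\textit{Upper bound.} We may assume that $n$ is large and $\sqrt k\rho(n,k)\le1$. As $\rho(n,k)\ge r^\beta$, this implies $k\le n^{2\beta/(2\beta+d)}$, so Proposition \ref{upper} applies. By Pinsker's inequality and $p_0\ge1/B$, we have $\TV(\tilde p^{\otimes k},p_0^{\otimes k})\le\sqrt{Bk}\,\|\tilde p-p_0\|_\infty$. This gives the bound.

\medskip\noindent\textit{Lower bound when $h=r$.} Fix a smooth nonzero function $f$ on $[0,1]^q$ with $\int f=0$ and $|f|\le1$. Compare $p=1$ with $p'(y|x)=1+\epsilon\chi(x/\tau)f(y)$, where $\tau=c_1r$ and $\epsilon=c_2\min\{\tau^\beta,k^{-1/2}\}$. For small $c_2$, both laws are in $\cP$. By Pinsker's inequality, the two laws of the data are within $\epsilon(n\tau^d)^{1/2}=c_1^{d/2}\epsilon\sqrt k$ in total variation. The same then holds for the two laws of the output.

Expanding the likelihood ratio as in Lemma \ref{real}, the two targets are at distance at least
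\[
\tfrac12\Big\{\epsilon\,\Ebb_0\Big|\sum_jf(y_j)\Big|-k\epsilon^2\Big\}\ge c\,\epsilon\sqrt k,
\]
where $c$ depends only on $f$, once $c_2$ is small. Choose $c_1$ with $c_1^{d/2}\le c/2$. The triangle inequality gives $R(n,k)\ge c\epsilon\sqrt k/4$, as required.

\medskip\noindent\textit{Lower bound when $h>r$.} Use \eqref{family} and \eqref{parabola} with this $h$, with $\tau=c_1r$, and with $\epsilon=c_2\min\{\rho(n,k),k^{-1/2}\}$. Let $K$ be the smallest $q$th power with
\[
K\ge\frac{nh^{d+2}}{c_1\tau^2}.
\]
Then $K\ge k/c_1^3\ge16k$ for small $c_1$. We have $a\le c_2c_1^{-2}h^\beta$. If $\alpha>0$, then $nh^{d+2}/r^2=h^{-\kappa}$, so $K\le2^qc_1^{-3}h^{-\kappa}$ and $K^{-\alpha/q}$ is at least a constant multiple of $h^\beta$. Hence \eqref{member} holds if $c_2$ is small in terms of $c_1$. The same is true when $\alpha=0$, since \eqref{member} then places no restriction on $K$.

Now $\Ebb\sum_bn_b^2\le n\tau^d(1+2n\tau^d/K)\le3c_1^dk$ and $a\Ebb N/K\le c_1\epsilon$. By Lemma \ref{synthetic}, every sampler has
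\[
\Ebb T\le\big(3\sqrt3\,c_1^{d/2}+3c_1\big)\,\epsilon\sqrt k\le\bar\psi\,\epsilon\sqrt k/6
\]
when $c_1$ is small. Comparison with Lemma \ref{real} gives $R(n,k)\ge\bar\psi\,\epsilon\sqrt k/12$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{capacity}]
For $u\in[0,1]$ we have $\rho(n,\lfloor n^u\rfloor)\asymp n^{-\varrho(u)}$. Here $\varrho(u)=\beta(1-u)/d$ if $\beta\le2$, and
\[
\varrho(u)=\min\Big\{\frac{\beta(1-u)}d,\ \ \frac{2(1+\theta)(1-u)}d+\theta\Big\}\qquad\text{if }\beta>2.
\]
For $u<1$, the first entry attains the minimum exactly when $\kappa\le du/(1-u)$. By Theorem \ref{main} and monotonicity in $k$, the critical exponent is the root of $\gamma/2=\varrho(\gamma)$. The root for the first entry is $2\beta/(2\beta+d)$, and that entry attains the minimum there exactly when $\kappa\le2\beta$, that is, $\alpha\ge q/2$. Otherwise the root is the one for the second entry. In both cases it equals $\gamma^*$.
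\end{proof}

\subsection{Proof of Theorem \ref{generator}}

The last calculation, applied to the equation $\gamma/2=\varrho(2\gamma)$, shows that its root is $\gamma_{\gen}$ whenever $\alpha\le q/4$. In that case $\gamma_{\gen}<1/2$.

\medskip\noindent\textit{Upper bound when $\alpha\le q/4$.}
Let $\gamma<\gamma_{\gen}$. Use Proposition \ref{upper} to obtain $k'=\lceil Lk^2\rceil$ draws, and let $\hat P$ be their empirical distribution. When $k$ indices are sampled with replacement, a repetition occurs with probability at most $1/L$. Given no repetition, the law of the outputs is within a negligible distance of $\tilde p^{\otimes k}$. The error is thus at most $CL^C\sqrt k\,\rho(n,k')+o(1)$. This tends to zero because $\gamma/2<\varrho(2\gamma)$.

\medskip\noindent\textit{Upper bound when $\alpha>q/4$.}
Let $\gamma<\gamma_{\gen}$, $\sigma=n^{-1/(2\beta+d+\kappa/2)}$ and $k'=\lfloor n\sigma^d\rfloor$. Take a partition into $K\asymp\sigma^{-\kappa}$ congruent cubes. Since $\kappa<4\beta$ and $\sigma^{-2\beta}=n^{\gamma_{\gen}}$, the quantities
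\[
K/k'\asymp\sigma^{2\beta-\kappa/2}\qquad\text{and}\qquad k\sqrt K/k'\asymp k\sigma^{2\beta}
\]
are $O(n^{-c})$. The first of these facts implies $\rho(n,k')\asymp\sigma^\beta$. By Proposition \ref{upper}, we may act as if we had $k'$ i.i.d.\ draws from a density $\tilde p$ with $\|\tilde p-p_0\|_\infty\le CL^C\sigma^\beta$.

Let $\Pi$ be the projection onto piecewise polynomials of degree less than $\lceil\alpha\rceil$ on the partition. Let $\hat p$ be the projection of the empirical measure of the draws, and let $\bar p=\Pi\tilde p$. Both integrate to one, and $\|\bar p-p_0\|_\infty\le CL^C\sigma^\beta$. Hence $\TV(\bar p^{\otimes k},p_0^{\otimes k})\to0$. By Bernstein's inequality for the $O(K)$ coefficients, the event $\mathcal G=\{\|\hat p-\bar p\|_\infty\le L\sqrt{K/k'}\}$ has probability tending to one. On $\mathcal G$, the function $\hat p$ is positive. The generator draws from $\hat p$ if it is nonnegative, and from the uniform distribution otherwise.

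We use the second moment method for mixtures \citep{ingster2003}. Let $f_k=\Ebb(\mathbf 1_{\mathcal G}\,\hat p^{\otimes k})$, let $(\hat p',\mathcal G')$ be an independent copy of $(\hat p,\mathcal G)$, and put $\xi=\int(\hat p-\bar p)(\hat p'-\bar p)/\bar p$. Given $\hat p'$, on $\mathcal G'$, the variable $\xi$ is an average of $k'$ independent centered terms bounded by $CL\sqrt{K/k'}$. On $\mathcal G\cap\mathcal G'$ we have $1+\xi=\int\hat p\hat p'/\bar p\ge0$. By Hoeffding's lemma,
\[
\int\frac{f_k^2}{\bar p^{\otimes k}}=\Ebb\big\{\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}(1+\xi)^k\big\}
\le\Ebb\big(\mathbf 1_{\mathcal G'}e^{k\xi}\big)\le\exp\big(CL^2k^2K/k'^2\big)\to1.
\]
Since also $\int f_k\to1$, the Cauchy--Schwarz inequality gives $\int|f_k-\bar p^{\otimes k}|\to0$. The error of the generator therefore tends to zero.

\medskip
For the lower bounds, let $\gamma>\gamma_{\gen}$. Suppose that, along a subsequence, i.i.d.\ draws from some data-dependent $\hat P$ have worst-case error tending to zero. We derive a contradiction. All probabilities below include the prior on $\zeta$.

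\medskip\noindent\textit{Lower bound when $\alpha<q/4$.}
By monotonicity we may assume $\gamma<1/2$. Use \eqref{family} and \eqref{parabola}, where $\tau$ and $h$ are the values of $r$ and $h$ in \eqref{rate} for the pair $(n,k^2)$. Let $\epsilon=\bar\psi/(10\sqrt k)$, and let $K$ be the smallest $q$th power with $K\ge Lnh^{d+2}/\tau^2$. Then $n\tau^d=k^2$ and $K\ge Lk^2$.

We check \eqref{member}. Since $\gamma/2>\varrho(2\gamma)$, we have $a=\epsilon h^\beta/\rho(n,k^2)\le n^{-c}h^\beta$. This suffices if $\alpha=0$. If $\alpha>0$ and $h>\tau$, then $K\asymp Lh^{-\kappa}$, so $a=o(K^{-\alpha/q})$. If $h=\tau$, then $a=\epsilon$ and $K\asymp Lk^2$, so $a=o(K^{-\alpha/q})$ because $\alpha/q<1/4$.

Let $\hat P_b$ be the mass of cell $b$ and let $s^2=\sum_b\hat P_b^2$. Let $\mathcal C$ be the number of pairs of draws that share a cell. For real draws, $\Pbb(\mathcal C>0)\le k^2/K\to0$. Hence this probability also tends to zero for the generator. Given $\hat P$, the mean of $\mathcal C$ is $\binom k2s^2$ and its variance is at most $k^2s^2+k^3s^3$. The second moment inequality gives $\Pbb(\mathcal C>0\mid\hat P)\ge c\min\{1,k^2s^2\}$. Therefore $ks\to0$ in probability.

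The binomial variables $n_b$ have means at most one, so $\Ebb\sum_bn_b^4\le Ck^2$. It follows that
\[
\Ebb\Big(\sum_{b\in\mathcal B}n_b^2\ \Big|\ \text{data},\hat P\Big)\le k\sum_b\hat P_bn_b^2\le ks\Big(\sum_bn_b^4\Big)^{1/2}=o_P(k).
\]
Also $\sqrt k\,a\Ebb N/K\le\epsilon\sqrt k/L\to0$. The bound in Lemma \ref{synthetic} thus tends to zero in probability. As $T\le1$, we get $\limsup\Ebb T\le0$ for the generator. Lemma \ref{real} gives $\Ebb T\ge\bar\psi^2/30$ for real draws, a contradiction.

\medskip\noindent\textit{Lower bound when $\alpha\ge q/4$.}
Use \eqref{family} with $g(x)=\epsilon\chi(x/\tau)$ and $\epsilon=A/\sqrt k$, where $A$ is a large constant. Choose $\tau\asymp k^{-1/(2\beta)}$ and $K\asymp k^{q/(2\alpha)}$, with constants depending on $A$, so that all the laws belong to $\cP$ and $K\le k^2$. Then $K\to\infty$. The condition $\gamma>\gamma_{\gen}$ implies
\begin{equation}\label{few}
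n\tau^d=o(k\sqrt K).
\end{equation}
Let $\Phi(y)=(\psi_b(y)-\bar\psi/K)_{b\le K}$ and $\delta^2=1/(k\sqrt K)$, so that $\delta\ge1/k$. Consider the smoothed collision statistic
\[
\mathcal U=\frac1{k(k-1)}\sum_{i\ne j}\langle\Phi(y_i),\Phi(y_j)\rangle .
\]
Suppose that the $y_j$ are i.i.d.\ from any law $\nu$, and put $z=\int\Phi\,d\nu$. Then $\Ebb\,\mathcal U=|z|^2$. The vector $(\int\psi_b^2\,d\nu)_b$ has Euclidean norm at most $v=|z|+K^{-1/2}$, because $0\le\psi_b\le1$. The $\psi_b$ have disjoint supports, and $\langle\Phi(y),\Phi(y')\rangle=\sum_b\psi_b(y)\psi_b(y')+O(1/K)$. Hence $\Var\langle\Phi(y_1),z\rangle\le|z|^2v$ and $\Ebb\langle\Phi(y_1),\Phi(y_2)\rangle^2\le Cv^2$. Since $v/k\le\delta(|z|+\delta)$, the variance formula for U-statistics gives
\begin{equation}\label{varU}
\Var\,\mathcal U\le C\big(|z|^2v/k+v^2/k^2\big)\le C\delta(|z|+\delta)^3 .
\end{equation}

For $\nu=p_\zeta(\cdot|0)$ we have $|z|^2\le4\epsilon^2/K=o(\delta^2)$. So $\mathcal U=O_P(\delta^2)$ for real draws, and therefore also for the generator. Put $\hat z=\int\Phi\,d\hat P$. By \eqref{varU} and Chebyshev's inequality, if $|\hat z|/\delta$ exceeds a large constant, then $\mathcal U\ge|\hat z|^2/2$ with conditional probability at least $1/2$. Consequently $|\hat z|=O_P(\delta)$.

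The mutual information between $\zeta$ and $\hat P$ is at most that between $\zeta$ and the data. Comparing with the law for $p=1$ bounds the latter by $n\tau^d\epsilon^2$. For every fixed vector $e$ with $|e|\le1$, we have $\Ebb\exp(\langle\zeta,e\rangle^2/4)\le\sqrt2$. The Donsker--Varadhan inequality, used as in \citet{xu2017}, yields
\[
\Ebb\big(\langle\zeta,\hat z\rangle^2/|\hat z|^2\big)\le4n\tau^d\epsilon^2+2,
\]
with $0/0=0$. Together with \eqref{few}, this shows that
\[
k\langle\zeta,\hat z\rangle^2=O_P\big\{(n\tau^d/k+1)/\sqrt K\big\}=o_P(1).
\]

Now let $S'=k^{-1/2}\sum_j\{F(y_j)-\bar F\}$. For the generator, given $\zeta$ and $\hat P$, it has mean $\sqrt k\langle\zeta,\hat z\rangle=o_P(1)$ and variance at most one. For real draws, given $\zeta$, it has mean $A(\int\psi^2-\bar F^2)=A\int\psi^2+o_P(1)$ and variance at most one. For large $A$, the event $\{S'>\frac A2\int\psi^2\}$ eventually has probability below $1/4$ in the first case and above $3/4$ in the second. This is a contradiction.

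\medskip\noindent\textit{Strict inequality.}
It suffices to show that $\gamma_{\gen}/2<\varrho(\gamma_{\gen})$. If $\alpha\le q/4$, then $\gamma_{\gen}/2=\varrho(2\gamma_{\gen})$. If $\alpha>q/4$, then the relation $\rho(n,k')\asymp\sigma^\beta$ above says that $\gamma_{\gen}/2=\varrho(u)$ with $u=\gamma_{\gen}\{1+q/(4\alpha)\}$. In both cases the claim follows because $\varrho$ is strictly decreasing. \qed

\end{document}
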